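# Topological and computational separations for adaptive feedback learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback learner remembers only its last conjecture, but in each step it may ask whether a few numbers of its choice have already occurred in the text. Case and Kötzing showed that $k$ parallel queries separate *topologically* from $k-1$: a linear-time learner with $k$ queries can learn a class that no learner with $k-1$ queries can learn, computable or not.

We extend this hierarchy to queries asked in any number of adaptive rounds. For every arrangement of rounds we find the exact number of parallel queries needed to replace it, both with and without computability. The two numbers differ in general. For $k\ge3$, learning with $k$ adaptive queries separates from learning with $m$ parallel queries topologically if $m<2^{k-1}$, only computationally if $2^{k-1}\le m<2^k-1$, and not at all otherwise. The case $k=2$ is an exception, with both thresholds equal to $3$. For two arbitrary arrangements we decide exactly whether they separate, and we locate the topological threshold to within one query.

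*Keywords:* Inductive inference, Language learning, Feedback queries, Non-computable learning

## 1. Introduction

This paper concerns learning formal languages in the limit from positive data, as introduced by Gold [6]. A learner reads a *text*, which lists the elements of an unknown language, and makes a conjecture after each item. It succeeds if its conjectures settle on one correct grammar.

An *iterative* learner computes each conjecture from the previous one and the current item alone. A *feedback* learner, due to Lange and Zeugmann [10], may also ask whether a chosen number has appeared before. Case, Jain, Lange and Zeugmann [4] allowed $k$ simultaneous queries per step and proved that computable learners gain power with each additional query.

Case and Kötzing [5] distinguished two causes of such a gain. A separation is *topological* if it is witnessed by a very simple class and learner, while the weaker criterion fails even for non-computable learners. Any other separation is *computational*. Their Theorem 4.9 says that the hierarchy of [4] is topological, even if the weaker learner is allowed finitely many errors in its final conjecture.

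In these results all queries of a step are asked at once. Recent work on learning in the limit with bounded memory [9] treats windows, buffers and iterative learners without queries. We know of no earlier comparison of adaptive and parallel feedback queries. For ordinary decision trees, gaps due to adaptivity are familiar and are often witnessed by address functions (see, for example, [3,11]). Such a gap need not carry over to learning, since a learner can spread its queries over many steps. Indeed, on classes of infinite languages, one query per step gives a non-computable learner the power of full memory [5, Theorem 4.11].

We next describe our results informally. A learner with *profile* $\mathbf k=(k_1,\dots,k_r)$ makes $r$ rounds of queries in each step, with $k_i$ queries in round $i$. Its behaviour in one step is a decision tree. Let $n(\mathbf k)$ be the number of queries in this whole tree, and let $w(\mathbf k)$ be the number on its last level.

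Theorem 4.1 shows that computable learners need exactly $n(\mathbf k)$ parallel queries to replace the profile $\mathbf k$. Non-computable learners need exactly $w(\mathbf k)$, except that the profile $(1,1)$ requires one more. For $k$ fully adaptive queries the numbers are as follows.

| Adaptive queries | 1 | 2 | 3 | 4 | $k\ge3$ |
|---|---|---|---|---|---|
| Parallel queries, arbitrary learners | 1 | 3 | 4 | 8 | $2^{k-1}$ |
| Parallel queries, computable learners | 1 | 3 | 7 | 15 | $2^k-1$ |

Theorem 4.1 also compares two arbitrary profiles. It is complete for computable learners. For non-computable learners it leaves at most one size of the last round undecided. The hierarchy theorem of Case and Kötzing is the case in which both profiles have one round, where the two thresholds coincide.

We use two ideas from [5]: hiding data behind a locking sequence, and paying for extra queries with mind changes. The second needs care when finite languages are present, because data arriving in the meantime cannot be ignored and create a backlog of queries. Theorem 4.5 shows how to clear this backlog, and Theorem 4.4 gives a case where it cannot be cleared.

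## 2. Mathematical preliminaries

Notation from computability theory follows [13]. We write $W_e$ for the $e$th computably enumerable subset of $\mathbb N$; these sets are the *languages*. The pairing function $\langle\cdot,\cdot\rangle$ is computable and invertible in linear time, and lists are coded with linear overhead. For statements about linear time we use an acceptable programming system whose one-one s-m-n functions are computable and invertible in linear time. A learner can thus store finite information in its conjecture and read it back.

A sequence is *over* $L$ if its entries lie in $L\cup\{\#\}$, where $\#$ is the pause symbol. Its *content* is the set of numbers occurring in it. A *text* for $L$ is an infinite sequence with content $L$.

### 2.1. Query trees

A *profile* is a finite sequence $\mathbf k=(k_1,\dots,k_r)$ of positive integers, and $\|\mathbf k\|$ is its sum. For $r=0$, a *$\mathbf k$-tree* is a leaf. For $r>0$, it has a root listing $k_1$ numbers, not necessarily distinct, and one $(k_2,\dots,k_r)$-tree for each of the $2^{k_1}$ answer vectors. On an *oracle* $C\subseteq\mathbb N$, the tree *asks* which numbers at its root are in $C$ and continues in the corresponding subtree. Unused queries, and queries whose answers are fixed in advance, are replaced by dummies.

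A run has $\|\mathbf k\|$ query *positions*. The *cost* of a position in round $i$ is $2^{k_1+\dots+k_{i-1}}$, the number of nodes in that round. The total cost and the cost of the last round are
$$n(\mathbf k)=\sum_{i=1}^r k_i\,2^{k_1+\dots+k_{i-1}},\qquad w(\mathbf k)=k_r\,2^{k_1+\dots+k_{r-1}}.$$
Both are $0$ for the empty profile.

Let $\mathbf k\ominus m$ be obtained from $\mathbf k$ by deleting the longest initial run of positions of total cost at most $m$, and dropping rounds that become empty. For $r\ge1$,
$$\mathbf k\ominus m=\begin{cases}(k_1-m,k_2,\dots,k_r),&\text{if }m<k_1;\\ (k_2,\dots,k_r)\ominus\lfloor (m-k_1)/2^{k_1}\rfloor,&\text{otherwise.}\end{cases}$$
Given a $\mathbf k$-tree, one round of $m$ queries can ask every number listed at a deleted position. The part of the run that is still undetermined is then a $(\mathbf k\ominus m)$-tree. We call this a *greedy round*. For $\mathbf m=(m_1,\dots,m_s)$ with $s\ge 1$, put
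$$\operatorname{res}(\mathbf k,\mathbf m)=(\cdots(\mathbf k\ominus m_1)\cdots)\ominus m_{s-1}.$$
In particular, $\operatorname{res}(\mathbf k,(m))=\mathbf k$.

We need three facts about nonempty profiles.

- **(F1)** $\|\mathbf k\ominus m\|\ge\|\mathbf k\|-m$, and increasing $m$ by one deletes at most one more position.
- **(F2)** If $m\ge w(\mathbf k)$, then $\|\mathbf k\ominus m\|\le1$.
- **(F3)** $w(\mathbf k)\ge\|\mathbf k\|$, with equality only if $r=1$ or $\mathbf k=(1,1)$.

Fact (F1) holds because every cost is at least $1$. Let $d=k_1+\dots+k_{r-1}$. From $k_i\le2^{k_i}-1$ we get $n(\mathbf k)-w(\mathbf k)\le 2^d-1$. The last position costs $2^d$, so (F2) follows. Finally, $w(\mathbf k)-\|\mathbf k\|=(2^d-1)k_r-d$ gives (F3).

### 2.2. Learning criteria

A *$\mathbf k$-learner* $h$ consists of an initial conjecture and two functions. The first maps a conjecture $q$ and a datum $x\in\mathbb N\cup\{\#\}$ to a $\mathbf k$-tree $S^h_{q,x}$. The second maps $q$, $x$ and the answers received to a new conjecture. We write $h(q,x,C)$ for the result on oracle $C$. The conjecture $h^*(\sigma)$ after a finite sequence $\sigma$ is given by
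$$h^*(\sigma x)=h\bigl(h^*(\sigma),x,\operatorname{content}(\sigma)\bigr).$$

The learner **Ex**-*learns* $L$ if, on every text for $L$, its conjectures converge to an index for $L$. For $\mathbf{Ex}^*$, an index for a finite variant of $L$ suffices. The resulting criteria are $\mathbf{TxtFb}_{\mathbf k}\mathbf{Ex}$ and $\mathbf{TxtFb}_{\mathbf k}\mathbf{Ex}^*$. For $\mathbf k=(k)$ they are the $k$-feedback criteria of [4,5].

A learner is (partial) computable, or linear-time, if both of its functions are. For a criterion $I$, we write $\mathfrak R I$ for the collection of classes learnable by arbitrary total learners. The following notions are from [5].

- $I$ *separates* from $I'$ if some class is $I$-learned by a partial computable learner and is $I'$-learned by no such learner.
- $I$ *separates topologically* from $I'$ if some uniformly linear-time decidable class is $I$-learned by a linear-time learner and is not in $\mathfrak RI'$.
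- $I$ *separates computationally* from $I'$ if it separates, but not topologically.

## 3. Topological constraints

This section gathers constraints that hold regardless of computability. The first two are classical. They apply to every learner whose conjecture is a function of the sequence read, and hence to feedback learners.

**Theorem 3.1.** (See [2,7].) *If $h$ **Ex**-learns (respectively $\mathbf{Ex}^*$-learns) $L$, then every finite sequence over $L$ extends to a finite sequence $\sigma$ over $L$ with $h^*(\sigma\rho)=h^*(\sigma)$ for all $\rho$ over $L$. This conjecture is an index for $L$ (respectively for a finite variant of $L$).*

Such a $\sigma$ is a *locking sequence* for $h$ on $L$.

**Theorem 3.2.** (See [1,12].) *If some learner **Ex**-learns $\mathcal L$, then each $L\in\mathcal L$ has a finite subset $D_L$ such that no $L'\in\mathcal L$ satisfies $D_L\subseteq L'\subsetneq L$.*

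These sets can be made to satisfy the no-clash condition of [8].

**Corollary 3.3.** *The sets $D_L$ can be chosen so that, for $L,L'\in\mathcal L$, the inclusions $D_L\subseteq L'$ and $D_{L'}\subseteq L$ together imply $L=L'$.*

**Proof.** Enumerate the countable class $\mathcal L$. For each $L'$ preceding $L$ with $L\not\subseteq L'$, add an element of $L\setminus L'$ to $D_L$. If $L'$ precedes $L$ and both inclusions hold, then $D_{L'}\subseteq L\subseteq L'$, so $L=L'$. □

A learner locked on $L$ can change its mind only after detecting a number outside $L$. The next lemma counts the places where it might do so.

**Lemma 3.4.** *Let $\mathbf k$ be nonempty, let $S$ be a $\mathbf k$-tree, and let $L\subseteq\mathbb N$. Over all oracles contained in $L$, the tree $S$ asks at most $w(\mathbf k)$ different numbers outside $L$.*

**Proof.** This is clear for one round. Otherwise, let $a$ entries of the root lie in $L$, and let $w'=w(k_2,\dots,k_r)$. At most $2^a$ subtrees can be reached. By induction, the count is at most $k_1-a+2^aw'\le2^{k_1}w'$. □

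For lower bounds we use the *generic* $\mathbf k$-tree, whose entries are pairwise distinct. They form the set $V_{\mathbf k}=\{0,\dots,n(\mathbf k)-1\}$ of *variables*. The $w(\mathbf k)$ variables of the last round are *terminal*. A set $A\subseteq V_{\mathbf k}$ is

- *accepted* if the generic tree, on oracle $A$, receives a positive answer in its last round;
- *safe* if no subset of $A$ is accepted;
- *clean* if it contains no terminal variable.

Clean sets are safe. For terminal $v$, let $P_v$ consist of $v$ and the variables answered positively on the path to the node of $v$. Each $P_v$ is accepted, and a set is safe iff it includes no $P_v$.

A *reduction from $\mathbf j$ to $\mathbf k$* is a map $\pi$ from subsets of $V_{\mathbf j}$ to subsets of $V_{\mathbf k}$ with two properties. First, it preserves being accepted, being safe and being clean. Second, for each $v\in V_{\mathbf k}$, the statement $v\in\pi(A)$ is either constant or equivalent to $u\in A$ for a fixed $u$. Reductions compose.

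**Lemma 3.5.** *If $Q\subseteq V_{\mathbf k}$ and $|Q|\le m<w(\mathbf k)$, then some reduction from $\mathbf k\ominus m$ to $\mathbf k$ is constant on every variable in $Q$.*

**Proof.** We use three constructions. In each, safety is preserved by its description in terms of the sets $P_v$.

(i) In a tree with at least two rounds, fix some root variables, and make all variables in the now unreachable subtrees false. This is a reduction from the profile of the remaining tree. Any given subtree can be made unreachable by fixing any one root variable suitably. Hence, if at most $i\le k_1$ root variables and subtrees in total are marked, we can fix exactly $i$ root variables so that everything marked becomes constant.

(ii) Two reductions from $\mathbf j$ to $\mathbf k'$ give a reduction from $(1,\mathbf j)$ to $(1,\mathbf k')$. Keep the root and apply one reduction in each subtree.

(iii) Let $\mathbf j$ be nonempty. Each of $\mathbf j$, $(1,\mathbf j)$ and $(j_1+1,j_2,\dots)$ reduces to $(1,\mathbf j)$. Only the last needs an argument. Let its root variables be $y_0,\dots,y_{j_1}$, and substitute $y_0$ for the root of $(1,\mathbf j)$. If $\mathbf j$ has at least two rounds, substitute $y_1,\dots,y_{j_1}$ into both nodes of the second round, and match the subtrees below by their answer vectors. If $\mathbf j$ has one round, substitute $y_1,\dots,y_{j_1}$ into the negative child, and $y_0$ for every variable of the positive child.

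We now induct on the number $r$ of rounds of $\mathbf k$. If $r=1$, make $m$ variables false, including those in $Q$. If $r\ge2$ and $m<k_1$, use (i) with $i=m$, marking the root variables in $Q$ and the subtrees that meet $Q$.

In the remaining case let $\mathbf k'=(k_2,\dots,k_r)$ and $m'=\lfloor(m-k_1)/2^{k_1}\rfloor$. Then $m'<w(\mathbf k')$ and $\mathbf k\ominus m=\mathbf k'\ominus m'$. If some subtree of the root contains at most $m'$ elements of $Q$, pass to it by (i) and apply induction.

Otherwise every subtree contains at least $m'+1$ elements of $Q$, and
$$2^{k_1}(m'+1)\le m\le 2^{k_1}(m'+1)+k_1-1.$$
The left inequality gives $m'+1<w(\mathbf k')$. Mark the root variables in $Q$ and the subtrees containing more than $m'+1$ elements of $Q$. By the right inequality there are at most $k_1-1$ marks. So (i) leaves a generic $(1,\mathbf k')$-tree whose root is outside $Q$ and whose two subtrees each contain $m'+1$ elements of $Q$.

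Let $\mathbf j=\mathbf k'\ominus(m'+1)$, which is nonempty. Induction and (ii) give a reduction from $(1,\mathbf j)$ to $\mathbf k$ that is constant on $Q$. By (F1), $\mathbf k'\ominus m'$ is one of the three profiles in (iii). Composing the reductions finishes the proof. □

**Lemma 3.6.** *Let $\mathbf m=(m_1,\dots,m_s)$ and $\boldsymbol\ell=\operatorname{res}(\mathbf k,\mathbf m)$, and suppose $m_s<n(\boldsymbol\ell)$. For every $\mathbf m$-tree there are an accepted $A\subseteq V_{\mathbf k}$ and a safe $B\subseteq V_{\mathbf k}$ on which it receives the same answers. If $m_s<w(\boldsymbol\ell)$, then $B$ can be chosen clean.*

**Proof.** We induct on $s$. If $s=1$, some variable $z$ is not asked, and we can choose $z$ terminal if $m_1<w(\mathbf k)$. Take $v$ with $z\in P_v$, and put $A=P_v$ and $B=A\setminus\{z\}$. No terminal variable other than $v$ lies in $B$, so $B$ is safe. If $z$ is terminal, then $z=v$ and $B$ is clean.

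Let $s>1$. Since $n(\boldsymbol\ell)\ge2$, we have $\|\mathbf k\ominus m_1\|\ge\|\boldsymbol\ell\|\ge2$. Thus $m_1<w(\mathbf k)$ by (F2). Take $\pi$ from Lemma 3.5 for the variables asked in the first round. On oracles $\pi(A')$ this round has fixed answers, and the other rounds act as an $(m_2,\dots,m_s)$-tree on $A'$. Apply induction to that tree and map the two resulting sets through $\pi$. □

## 4. Topological separations

We state the main result first. The three subsections then give the general separations, the exceptional case of two queries, and the simulations.

**Theorem 4.1.** *Let $\mathbf k$ and $\mathbf m=(m_1,\dots,m_s)$ be nonempty profiles, and let $\boldsymbol\ell=\operatorname{res}(\mathbf k,\mathbf m)$.*

1. *$\mathbf{TxtFb}_{\mathbf k}\mathbf{Ex}$ separates from $\mathbf{TxtFb}_{\mathbf m}\mathbf{Ex}$ iff $m_s<n(\boldsymbol\ell)$.*
2. *If $m_s<w(\boldsymbol\ell)$, it separates topologically, even from $\mathbf{TxtFb}_{\mathbf m}\mathbf{Ex}^*$.*
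3. *If $m_s>w(\boldsymbol\ell)$, then $\mathfrak R\mathbf{TxtFb}_{\mathbf k}\mathbf{Ex}\subseteq\mathfrak R\mathbf{TxtFb}_{\mathbf m}\mathbf{Ex}$. In particular, the separation is computational for $w(\boldsymbol\ell)<m_s<n(\boldsymbol\ell)$.*
4. *If $s=1$ and $m_1=w(\mathbf k)$, the inclusion in (3) also holds, unless $\mathbf k=(1,1)$. In that case the separation is topological.*

The table in the introduction is the case $\mathbf k=(1,\dots,1)$, $s=1$. Part (2), with (F1) and (F3), also gives the following.

**Corollary 4.2.** *If $\|\mathbf m\|<\|\mathbf k\|$, then $\mathbf{TxtFb}_{\mathbf k}\mathbf{Ex}$ separates topologically from $\mathbf{TxtFb}_{\mathbf m}\mathbf{Ex}^*$.*

Thus [5, Theorem 4.9] remains true when the weaker learner asks its queries adaptively. The proof of (2) applies unchanged to $\mathbf m=(0)$, that is, to iterative learning.

### 4.1. Learning with several rounds

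The topological part of the next proof builds on the class used in [5, Theorem 4.9]. The computational part is a diagonalization by the recursion theorem, in the tradition of [4]. One learner serves for both.

**Theorem 4.3.** *With the notation of Theorem 4.1, if $m_s<n(\boldsymbol\ell)$, then some class is **Ex**-learned by a linear-time $\mathbf k$-learner and by no partial computable $\mathbf m$-learner. If $m_s<w(\boldsymbol\ell)$, then $\mathbf{TxtFb}_{\mathbf k}\mathbf{Ex}$ separates topologically from $\mathbf{TxtFb}_{\mathbf m}\mathbf{Ex}^*$.*

**Proof.** For $v\in V_{\mathbf k}$ and $p,y\in\mathbb N$, let
$$a(y,v)=2\bigl(n(\mathbf k)y+v\bigr),\qquad b(p,y)=2\langle p,y\rangle+1.$$
These numbers are said to lie in *block* $y$. We write $a(y,A)$ for $\{a(y,v)\mid v\in A\}$ and also for its increasing listing. The *trace* of a set $F$ in block $y$ is $\{v\mid a(y,v)\in F\}$. Define
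$$M_{\langle t,0\rangle}=\{a(y,v)\mid y<t\text{ or }v\text{ is not terminal}\}\cup\{b(\langle t,0\rangle,y)\mid y\in\mathbb N\},$$
$$M_{\langle t,e+1\rangle}=W_e.$$

Let $p$ have first component $t$. A *$p$-set* is a set that has an odd element and all of whose odd elements have the form $b(p,y)$. It is *quiet* if its traces in all blocks $y\ge t$ are safe. It is *final* if it has a highest nonempty block $y\ge t$, contains $b(p,y)$, has an accepted trace in block $y$, and has safe traces in blocks $t,\dots,y-1$. Final $p$-sets are finite.

*The learner.* The learner $h$ conjectures $2\mathbb N$ until it sees an odd number. That number reveals $p$ and $t$, and $h$ then conjectures $M_p$. From this step on, for each datum in a block $y\ge t$, it runs the generic tree on the trace in block $y$ of the data seen, counting the current datum as seen.

If that trace is accepted, $h$ raises an alarm and abandons these tests. In the following steps it asks, one at a time, all $a(y',v)$ and $b(p,y')$ with $y'\le y$. It collects the positive ones, together with all data presented from the alarm on, and conjectures the collected set.

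Each step takes a fixed number of linear-time arithmetic and list operations. On a quiet $p$-set there is no alarm. On a final $p$-set an alarm can arise only in the highest block. It does arise, at the latest when the last element of that block first appears, because $p$ is known by then. Afterwards $h$ collects the whole set. So $h$ learns $2\mathbb N$, all final $p$-sets, and every $M_p$ that is a quiet $p$-set.

*Hiding a block.* Let $g$ be an $\mathbf m$-learner with a locking sequence $\sigma$ on $2\mathbb N$. Fix $p$ and a finite sequence $\tau$, and put $q=g^*(\sigma\tau)$. Assume that $g$ is defined on $\sigma\tau\#$ and on $\sigma\tau\,b(p,y)$ for all large $y$.

**Claim.** *For all large $y$ there are an accepted $A$ and a safe $B$, with $B$ clean if $m_s<w(\boldsymbol\ell)$, such that the following holds. If, after $\sigma\tau$, the learner $g$ keeps $q$ throughout $a(y,B)\,b(p,y)\,\#$, then it converges to $q$ on*
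$$T_y=\sigma\;a(y,A)\;\tau\;b(p,y)\;\#^\infty.$$

Take $y$ so large that no $a(y,v)$ occurs in $\sigma\tau$, is asked while $g$ reads $\sigma\tau$, or is listed in $S^g_{q,\#}$. In $S^g_{q,b(p,y)}$, answer all queries outside $a(y,V_{\mathbf k})$ according to $\operatorname{content}(\sigma\tau)$. Lemma 3.6, applied to the resulting tree, gives $A$ and $B$.

On $T_y$, the segment $a(y,A)$ causes no mind change, since $\sigma$ is locking. It affects no answer during $\tau$, so $g$ reaches $q$. At $b(p,y)$, the answers are those of the run with $B$, so $g$ keeps $q$. The same is true at every subsequent pause. This proves the claim.

*The topological separation.* Suppose $m_s<w(\boldsymbol\ell)$. Let $\mathcal L$ consist of $2\mathbb N$ and, for each $p=\langle t,0\rangle$, the set $M_p$ and all sets
$$E\cup a(y,A)\cup\{b(p,y)\},$$
where $y\ge t$, $A$ is accepted, and $E\subseteq M_p$ lies in blocks below $y$. Here $M_p$ is quiet and the displayed sets are final, so $h$ learns $\mathcal L$.

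Index a displayed set by $t,y,A$ and a list, taking for $E$ the entries of the list that lie in $M_p$ and in blocks below $y$. Index $M_p$ by $t$, and let all other indices denote $2\mathbb N$. Membership is then uniformly decidable in linear time.

Suppose that $g$ $\mathbf{Ex}^*$-learns $\mathcal L$. Take a locking sequence $\sigma$ on $2\mathbb N$, let $t$ exceed all blocks met by $\sigma$, and put $p=\langle t,0\rangle$. Extend $\sigma$ to a locking sequence $\sigma\tau$ on $M_p$. Then $W_q$ is infinite. Since $B$ is clean, $a(y,B)\,b(p,y)\,\#$ is over $M_p$, so the hypothesis of the claim holds. For large $y$, therefore, $g$ converges to $q$ on $T_y$. But $T_y$ is a text for a finite member of $\mathcal L$, a contradiction.

*The separation for computable learners.* Suppose $m_s<n(\boldsymbol\ell)$, and that a partial computable $g$ learns every language that $h$ learns. Choose $\sigma$ and $t$ as before. By the recursion theorem there is an $e$ such that, with $p=\langle t,e+1\rangle$, the set $W_e$ is the union of the contents of the following sequences.

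Put $\rho_0=\sigma\,b(p,t)$. Given $\rho_i$, search for a safe $B$ and a $y$ above all blocks met by $\rho_i$ such that $g$, after $\rho_i$, changes its conjecture somewhere in $a(y,B)\,b(p,y)\,\#$. If the search succeeds, append this segment to obtain $\rho_{i+1}$.

The set $M_p=W_e$ is a quiet $p$-set, so $g$ learns it. Every finite quiet $p$-set is contained in a final one, so $g$ is defined on all sequences needed in the search and in the claim.

If every search succeeds, $g$ changes its mind infinitely often on a text for $W_e$. So there is a last sequence $\rho_i=\sigma\tau$. By the claim, $g$ converges to the same $q$ on $T_y$ for all large $y$. These are texts for pairwise different final $p$-sets, a contradiction. □

### 4.2. Learning with two queries

We have $w(1,1)=2$, so Lemma 3.4 suggests that two parallel queries might replace two adaptive ones. In the following class, however, a parallel learner falls one query behind and never recovers.

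**Theorem 4.4.** *$\mathbf{TxtFb}_{(1,1)}\mathbf{Ex}$ separates topologically from $\mathbf{TxtFb}_{(2)}\mathbf{Ex}$.*

**Proof.** Write the natural numbers as
$$c(t,i)=4\langle t,i\rangle,\quad d(t)=4t+1,\quad z(t,p,j)=4\langle t,p,j\rangle+2,\quad u(t,p,i)=4\langle t,p,i\rangle+3,$$
and call $t$ their *level*. Let $E_t$ be the set of even numbers below $t$ whose level is below $t$. Let $\mathcal A=\{\emptyset,\{1\},\{0\},\{0,2\}\}$. For $A\in\mathcal A$, put $G_{t,A}=E_t\cup c(t,A)\cup\{d(t)\}$, where $c(t,A)=\{c(t,i)\mid i\in A\}$. The class $\mathcal L$ consists of $2\mathbb N$ and all sets
$$L_{t,A,p}=G_{t,A}\cup\{u(t,p,i)\mid i\in\mathbb N\},$$
$$F_{t,A,p,y,j}=G_{t,A}\cup\{u(t,p,i)\mid i<y\}\cup\{z(t,p,j)\}\qquad(j<2y).$$
It is uniformly decidable in linear time.

Our learner conjectures $2\mathbb N$ until an odd datum reveals $t$. From that step on, it records $p$ when it occurs in a datum of level $t$, and it records each $c(t,i)$ that it sees or finds by a query. Once $p$ is known, it conjectures $L_{t,A,p}$ for the recorded set $A$. Its queries are as follows, with the current datum counted as seen.

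- On $d(t)$ or $c(t,i)$, it asks $c(t,0)$. It then asks $c(t,2)$ if the answer is positive, and $c(t,1)$ otherwise.
- On $u(t,p,i)$, it asks $z(t,p,2i)$ and $z(t,p,2i+1)$.

On a text for $L_{t,A,p}$, all of $A$ has been recorded once the last element of $c(t,A)\cup\{d(t)\}$ has appeared. So these languages are learned.

On a text for $F_{t,A,p,y,j}$, the number $z(t,p,j)$ is found at the first occurrence of $u(t,p,\lfloor j/2\rfloor)$, or else is presented later, when $t$ is known. On detecting it, the learner stores $j$ and changes its queries. It spends three steps asking $c(t,0),c(t,1),c(t,2)$, and continues to record these numbers if they appear. Then it keeps a counter $y'$, initially $0$. In each step it asks $u(t,p,y')$ and increments $y'$ on a positive answer. Its conjecture $F_{t,A,p,y',j}$ converges correctly. Every step takes linear time.

Now suppose that a $(2)$-learner $g$ learns $\mathcal L$. For some $t$ it has a locking sequence $\sigma$ on $2\mathbb N$ with content $E_t$. With conjecture $g^*(\sigma)$ and datum $d(t)$ it asks two numbers. Choose $i<3$ and $p$ such that neither of them is $c(t,i)$ or has the form $z(t,p,j)$. Choose $A,A'\in\mathcal A$ that differ exactly in $i$.

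Build a text $\sigma\,c(t,A)\,d(t)\,R$ for $L_{t,A,p}$ as follows. The sequence $R$ lists $u(t,p,0),u(t,p,1),\dots$ in order. An item is immediately repeated once if $g$ does not change its conjecture at its first occurrence. Since the queries of $g$ are parallel, it asks the same two numbers at both occurrences.

The learner must ask $c(t,i)$ at some point of $R$. Otherwise it would have the same limit on $\sigma\,c(t,A')\,d(t)\,R$, a text for a different member of $\mathcal L$.

Let $R_y$ be the part of $R$ before $u(t,p,y)$. Take $y$ so large that $g$ has asked $c(t,i)$ in $R$ and has converged before $u(t,p,y-1)$ appears. During $R_y$ it asks at most $2y$ different numbers, one of which is $c(t,i)$. So some $z(t,p,j)$ with $j<2y$ is not asked.

The sequence $R_y$ ends with a repetition that causes no mind change. Further repetitions have the same conjecture, datum and oracle, so they bring neither a mind change nor a new query. Inserting $z(t,p,j)$ directly after $\sigma$ therefore goes unnoticed, and $g$ converges to an index for $L_{t,A,p}$ on
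$$\sigma\;z(t,p,j)\;c(t,A)\;d(t)\;R_y\;u(t,p,y-1)^\infty.$$
This is a text for $F_{t,A,p,y,j}$, a contradiction. □

### 4.3. Non-computable learning

The simulating learner below alternates between two modes. While *asleep*, it knows that the simulated learner is locked, and it only watches the numbers counted in Lemma 3.4. While *awake*, it stores all incoming data, predicts the answers that the simulated learner would get, and verifies them in parallel. Only finitely many data were missed during sleep, so the predictions are eventually right. One spare query per step then clears the backlog.

**Theorem 4.5.** *Let $\boldsymbol\ell=\operatorname{res}(\mathbf k,\mathbf m)$ be nonempty, and suppose that one of the following holds:*

- *(a) $m_s>w(\boldsymbol\ell)$ and $\|\mathbf m\|\ge\|\mathbf k\|+2$;*
- *(b) $s=1$, $m_1\ge w(\mathbf k)$ and $m_1\ge\|\mathbf k\|+1$.*

*Then $\mathfrak R\mathbf{TxtFb}_{\mathbf k}\mathbf{Ex}\subseteq\mathfrak R\mathbf{TxtFb}_{\mathbf m}\mathbf{Ex}$.*

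**Proof.** Fix one of the two cases. Let the $\mathbf k$-learner $h$ learn $\mathcal L$, and take the sets $D_L$ from Corollary 3.3.

A *configuration* is a pair $(q,C)$ with $C$ finite. Reading $x$ takes it to $(h(q,x,C),C\cup\operatorname{content}(x))$. It is *reachable* if it equals $(h^*(\rho),\operatorname{content}(\rho))$ for some $\rho$. It is *$L$-locked* if $C\subseteq L$ and $h(q,x,C')=q$ for all $x\in L\cup\{\#\}$ and all finite $C'$ with $C\subseteq C'\subseteq L$. By Theorem 3.1, from a reachable $(q,C)$ with $C\subseteq L\in\mathcal L$, some sequence over $L$ leads to an $L$-locked configuration.

For finite $K\subseteq B$, call $(q,K,B)$ *sound* if

- in case (a), $(q,B)$ is reachable;
- in case (b), $(q,B')$ is reachable whenever $K\subseteq B'\subseteq B$.

Soundness persists when $K$ grows within $B$. In case (b) it also persists when an element outside $K$ is removed from $B$.

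*States and invariants.* We define an $\mathbf m$-learner $g$ with countably many states, coded one-one into its conjectures by padding. Below, $C$ is the set of data presented so far, and $\nu$ counts how often $g$ has woken up.

A *sleeping* state $(q,K,L,\nu)$, with $L\in\mathcal L$, is coded by an index for $W_q$. Its invariant is that $(q,K,C)$ is sound and $(q,K)$ is $L$-locked.

An *awake* state $(q,K,Z,\xi,\nu)$ has finite sets $K,Z$ and a finite sequence $\xi$, and is coded by an index for $\emptyset$. The elements of $K\cup Z$ are called *classified*. The invariant refers to a finite set $B$, which we track in the analysis and which $g$ need not know:
$$(q,K,B)\text{ is sound},\quad B\cap Z=\emptyset,\quad \operatorname{content}(\xi)\subseteq K\cup Z,\quad B\cup\operatorname{content}(\xi)=C.$$
Initially $g$ is awake, $q$ is the initial conjecture of $h$, $\nu=0$, and $K,Z,B,\xi$ are empty.

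In an awake state put $K^+=K\cup\operatorname{content}(\xi)$. At most one $L\in\mathcal L$ satisfies $D_L\subseteq K^+\subseteq L$. Suppose there is one, and that some sequence over $L$ leads from $(q,K)$ to an $L$-locked configuration. Let $\tau$ be the least such sequence in a fixed enumeration. The *plan* is the run of $h$ from $(q,K)$ on $\tau\xi$. In all other cases there is no plan.

*An awake step.* On datum $x$, the learner $g$ does the following.

1. It appends $x$ to $\xi$. If $x$ is an unclassified number, then in case (a) it asks $x$. In case (b) it puts such an $x$ into $Z$ without asking, and we remove $x$ from $B$.
2. It asks up to $\|\mathbf k\|+1$ distinct unclassified numbers other than $x$. If $|\xi|$ is even, one of them is the least such number. It fills as many of the remaining places as possible with such numbers that are asked in the plan.
3. It puts the numbers answered positively into $K$ and those answered negatively into $Z$.
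4. It recomputes the plan. Suppose that the plan exists, $\operatorname{content}(\tau)\subseteq K^+$, and all numbers asked in the plan and all numbers up to $\nu$ are classified. Then $g$ enters the sleeping state $(q',K^+,L,\nu)$, where $q'$ is the last conjecture of the plan.

The queries in items 1 and 2 are chosen before any answer is received. There are at most $\|\mathbf m\|$ of them, so they fit into the rounds of $\mathbf m$. An unclassified number did not occur in $\xi$ before this step. Its answer therefore tells whether it is in $B$, and the awake invariant is preserved.

Suppose that $g$ falls asleep. Every $B'$ with $K\subseteq B'\subseteq B$ agrees with $K$ on the classified numbers. Hence the run from $(q,B')$ on $\tau\xi$ receives the same answers as the plan, and it ends in $(q',B'\cup K^+)$. In case (a), taking $B'=B$ shows that $(q',C)$ is reachable. In case (b), taking $B'=C'\cap B$ shows that $(q',C')$ is reachable whenever $K^+\subseteq C'\subseteq C$. Moreover $(q',K^+)$ is $L$-locked, by the choice of $\tau$ and because $\xi$ is over $L$. So the sleeping invariant holds.

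*A sleeping step.* On datum $x$, the learner $g$ applies $s-1$ greedy rounds to $S^h_{q,x}$, which leaves an $\boldsymbol\ell$-tree. In its last round it asks all numbers outside $L$ that this tree asks on oracles contained in $L$. By Lemma 3.4 there are at most $w(\boldsymbol\ell)$ of them. In case (a) it also asks $x$, if $x\ne\#$. Let $C$ denote the data presented before $x$.

Suppose that $x\in L\cup\{\#\}$ and no number outside $L$ is answered positively. Then $g$ keeps its state. In this situation $S^h_{q,x}$ has the same run on $C$ as on $C\cap L$, so
$$h(q,x,C)=h(q,x,C\cap L)=q.\tag{$*$}$$
In case (b) there are no greedy rounds, so $(*)$ holds with every $C'$ between $K$ and $C$ in place of $C$. In both cases $(q,K,C\cup\operatorname{content}(x))$ is sound.

Otherwise $g$ wakes up. It keeps $q$ and $K$, sets $Z=\emptyset$ and $\xi=x$, and increments $\nu$; we set $B=C$. If $x$ is a number outside $K$, it is classified at once: by its answer in case (a), and as in item 1 in case (b). The awake invariant holds.

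*Convergence.* Fix a text for $L_*\in\mathcal L$.

First, $g$ does not stay awake forever. Suppose it does. Then $q$ and $\nu$ are fixed, and every number is eventually classified. The finite set $B$ can only shrink, so eventually $K=B$ is constant and $K^+=C$. Since $(q,K)$ is then reachable, from some time on the plan exists, with $L=L_*$ and a fixed $\tau$. Eventually also $\operatorname{content}(\tau)\subseteq K^+$, and all numbers up to $\nu$ are classified.

From then on, each step extends the plan by one step of $h$, which adds at most $\|\mathbf k\|$ numbers to those asked in it. As $g$ stays awake, each step ends with one of these numbers unclassified. So $g$ fills all places in item 2, and it classifies at least $2\|\mathbf k\|+1$ numbers of the plan in any two consecutive steps. The count of unclassified numbers in the plan thus falls every two steps, which is impossible.

Second, $g$ falls asleep only finitely often. Otherwise it does so at a time when $D_{L_*}\subseteq C$ and $\nu$ bounds $D_{L_*}$. Every classified element of $C$ lies in $K^+$. Hence
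$$D_{L_*}\subseteq K^+\subseteq L\qquad\text{and}\qquad D_L\subseteq K^+\subseteq L_*.$$
Corollary 3.3 gives $L=L_*$, and then $g$ never wakes again.

So $g$ eventually remains in one sleeping state $(q,K,L,\nu)$. At a time after it has entered this state, choose $\rho$ reaching $(q,C)$. Then $\rho$ followed by the rest of the text is a text for $L_*$. By $(*)$, $h$ converges to $q$ on it. Therefore $W_q=L_*$, and $g$ learns $L_*$. □

**Proof of Theorem 4.1.** If $m_s\ge n(\boldsymbol\ell)$, then $s$ greedy rounds determine the whole run of any $\mathbf k$-tree. An $\mathbf m$-learner can then reproduce the conjectures of any $\mathbf k$-learner, and it is partial computable if that learner is. Together with Theorem 4.3, this gives (1), (2), and the case $m_s\ge n(\boldsymbol\ell)$ of (3).

Suppose $w(\boldsymbol\ell)<m_s<n(\boldsymbol\ell)$. Then $n(\boldsymbol\ell)-w(\boldsymbol\ell)\ge2$, so $\boldsymbol\ell$ has at least two rounds and is not $(1,1)$. By (F3), $m_s\ge\|\boldsymbol\ell\|+2$, and by (F1), $\|\mathbf m\|\ge\|\mathbf k\|+2$. Theorem 4.5(a) completes (3).

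In (4), the two criteria are identical if $\mathbf k$ has one round. The case $\mathbf k=(1,1)$ is Theorem 4.4. In all other cases (F3) shows that Theorem 4.5(b) applies. □

## 5. Conclusion

With adaptive queries, the feedback hierarchy contains both kinds of separation. A non-computable parallel learner needs as many queries as the last level of the adaptive query tree has, with the single exception $(1,1)$. A computable parallel learner needs as many as the whole tree has.

Case and Kötzing [5, Section 5] asked whether the same criteria separate topologically when linear time is relaxed to total computability. For all pairs decided by Theorem 4.1, including every profile compared with any number of parallel queries, the answer is yes. For these pairs, any witness against non-computable learners can be replaced by a linear-time one. We do not settle their question for other criteria.

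One boundary remains open here. When $s\ge2$ and $m_s=w(\boldsymbol\ell)<n(\boldsymbol\ell)$, the criteria separate by Theorem 4.1(1), but we have not determined when this separation is topological.
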